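\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Finite-dimensional processes with the $k$-point distributions of Brownian motion\\[1ex]
Processus de dimension finie ayant les lois à $k$ points du mouvement brownien}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Résumé}\\
Pour tout $k$ et tout $D>3k$, nous construisons un processus qui a exactement les lois à $k$ points du mouvement brownien et dont les probabilités de petites boules sont d'ordre $h^D$. Il vérifie donc l'hypothèse de statistique fonctionnelle dont Azaïs et Fort ont montré qu'elle impose une dimension finie. Une dimension inférieure à $\lfloor 3k/2\rfloor$ est impossible. Des résultats analogues valent pour les processus de Matérn.

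\medskip
\noindent{\bf Abstract}\\
For every $k$ and every $D>3k$, we construct a process that has exactly the $k$-point distributions of Brownian motion and whose small ball probabilities are of order $h^D$. It thus satisfies the hypothesis of functional statistics that Azaïs and Fort showed to force finite dimension. A dimension below $\lfloor 3k/2\rfloor$ is impossible. Similar results hold for Matérn processes.

\section{The result}

Let $Y$ be a random element of a metric space $\cX$ and put $\varphi_x(h)=\Prob(Y\in B(x,h))$. Much work on kernel methods for functional data (see \cite{FV}) relies on the following condition:

\medskip
{\it (H) There is a function $x\mapsto\theta_x$ on $\cX$, bounded below by a positive constant near each point, such that
$$\int_0^1\varphi_x(ht)\,dt\ge\theta_x\,\varphi_x(h)>0,\qquad x\in\cX,\quad 0<h\le1.$$}

Azaïs and Fort \cite{AF} showed that (H) is a condition of finite dimension, and pointed out that it excludes Brownian motion and the other classical Gaussian processes. We ask whether this exclusion can be read from the distributions at a bounded number of times. Call a process $Y$ on $[0,1]$ with continuous paths a {\em $k$-copy} of $X$ if $(Y(t_1),\dots,Y(t_k))$ and $(X(t_1),\dots,X(t_k))$ have the same law for all $t_1,\dots,t_k$. Can a $k$-copy of Brownian motion satisfy (H)?

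The $k$-copies of Brownian motion are the weak Brownian motions of order $k$ of Föllmer, Wu and Yor \cite{FWY}. For each $k$ they constructed non-Brownian examples, some equivalent and some singular to Wiener measure. The case $k=1$ has been studied at length under a martingale constraint (see \cite{BLPS}). For $k\ge2$ we know of no earlier example carried by a set of finite dimension. Small sample spaces for $k$-wise independent variables are classical \cite{ABI}, but applying them to the coefficients of a random series does not give a $k$-copy, since a value $X(t)$ generally involves infinitely many coefficients.

We show that the answer is yes for every $k$. Throughout, $X$ is one of the following processes on $[0,1]$:
\begin{itemize}
\item Brownian motion, for which we set $\beta=1/2$;
\item a centred stationary Gaussian process whose spectral density lies between two positive multiples of $(1+|\xi|)^{-2\beta-1}$, where $\beta>0$. This covers the Ornstein--Uhlenbeck process and all Matérn processes.
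\end{itemize}
Unless otherwise stated, balls, distances and the norm $\|\cdot\|$ are those of $L^2([0,1])$. The letters $c,C$ denote positive constants that may change from line to line. We set
$$\Delta=\frac1\beta\Big(1+\sum_{n\ge0}(\beta-n)_+\Big),\qquad d_k=k+\lfloor k/2\rfloor\Big(\frac1\beta-1\Big)_+ .$$

\begin{thm}\label{main}
Let $k\ge1$ and $D>k\Delta$. There exist a $k$-copy $Y$ of $X$ and a $\sigma$-compact set $\cX$ with $\Prob(Y\in\cX)=1$ such that
$$C_x^{-1}h^D\le\varphi_x(h)\le C_xh^D,\qquad x\in\cX,\quad 0<h\le1,$$
where $C_x$ is locally constant on $\cX$. In particular $\cX$ has Hausdorff dimension $D$, and (H) holds with $\theta_x=C_x^{-2}/(D+1)$.
\end{thm}

\begin{thm}\label{lower}
There is a constant $C$ such that every $k$-copy of $X$ satisfies $\varphi_x(h)\le Ch^{d_k}$ for all $x\in L^2$ and $h>0$. In particular it gives no mass to sets of Hausdorff dimension less than $d_k$.
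\end{thm}

So the infimum of the dimensions of weak Brownian motions of order $k$ lies between $\lfloor 3k/2\rfloor$ and $3k$. More generally $k\Delta=2d_k$ when $k$ is even and $\beta\le2$. We have not determined the exact value.

Theorem \ref{main} is proved in Sections 2 to 4. We use only two standard properties of $X$. With $s=\beta+1/2$, its Cameron--Martin space $\cH$ is the Sobolev space $H^s(0,1)$ with an equivalent norm, subject to $f(0)=0$ in the Brownian case. Its covariance operator $K$ is bounded from $L^2$ to $H^{2s}(0,1)$.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $q=\lfloor k/2\rfloor$ if $\beta<1$, and $q=0$ otherwise. Fix disjoint nondegenerate closed intervals $J_1,\dots,J_{k-q}$ in $(0,1)$. Let $\chi$ be the characteristic function of a smooth even probability density supported by $\{1\le|\xi|\le2\}$. Put
$$P(y)=\prod_{l\le q}\Big(\int_{J_l}\chi\Big(\frac{y(t)-x(t)}h\Big)dt\Big)^2\ \prod_{l>q}\int_{J_l}\chi^2\Big(\frac{y(t)-x(t)}h\Big)dt .$$
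Then $P\ge0$. Since $\chi$ is Lipschitz and $\chi(0)=1$, we have $P\ge c$ on $B(x,ch)$. Moreover $P$ is an integral of bounded functions of $k$ values of $y$, taken at times $t_l,t_l'\in J_l$ for $l\le q$ and $t_l\in J_l$ for $l>q$. Hence $\varphi_x(ch)\le C\,\E P(Y)=C\,\E P(X)$.

Write $\chi$ and $\chi^2$ as Fourier integrals and set $T(f)=\sum_l\xi_lf(t_l)+\sum_{l\le q}\xi_l'f(t_l')$. This gives
$$\E P(X)\le Ch^k\iint e^{-\Var T(X)/2}\,d\xi\,dt ,$$
where $1/h\le|\xi_l|\le2/h$ for $l\le q$. For every nonzero $f\in\cH$ we have $\Var T(X)\ge T(f)^2/\|f\|_\cH^2$. We apply this first to a fixed smooth function equal to $1$ on $J_l$ and to $0$ on the other intervals. We then apply it to a bump of height $1$ and width $c|t_l-t_l'|$ centred at $t_l$, for which $\|f\|_\cH^2\le C|t_l-t_l'|^{-2\beta}$. Averaging these bounds,
$$\Var T(X)\ge c\sum_{l\le q}\Big((\xi_l+\xi_l')^2+h^{-2}|t_l-t_l'|^{2\beta}\Big)+c\sum_{l>q}\xi_l^2 .$$
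In the integral, each $l\le q$ thus contributes a factor at most $Ch^{-1}h^{1/\beta}$, and each $l>q$ a constant. So $\E P(X)\le Ch^{d_k}$. The last assertion is the mass distribution principle.
\end{proof}

\begin{rem}
In sparse functional data each curve is observed at no more than $k$ times, chosen independently of the curve. By Theorem \ref{main}, such data have exactly the same law under a Brownian or Matérn model as under some model satisfying (H), whatever the number of curves.
\end{rem}

\begin{rem}
Theorem \ref{main} does not extend to all Gaussian processes, even smooth ones. Let $(u_m)$ list the finitely supported unit vectors of $\ell^2$ with rational entries. Let $\psi_m$ be nonzero smooth functions with disjoint supports and $\|\psi_m\|_{C^m}\le2^{-m}$. Let $Z$ be a sequence of independent standard normal variables. The process $\sum_m\langle u_m,Z\rangle\psi_m$ has $C^\infty$ paths. A $2$-copy has the same covariance, so its values obey the same linear relations, and it can be written $\sum_m\langle u_m,Z'\rangle\psi_m$. Each $\langle u_m,Z'\rangle$ is standard normal, so $Z'$ has the law of $Z$ by the Cramér--Wold theorem. The only $2$-copy is thus the process itself, for which $\varphi_x(h)=O(h^n)$ for all $x$ and $n$.
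\end{rem}

\section{Random series of splines}

Fix an integer $R>2s$. The {\em cells} of level $j$ are the dyadic intervals of length $2^{-j}$. Let $E_j$ be the space of $C^{R-1}$ functions that are polynomial of degree at most $R$ on each of these cells, and that vanish at $0$ in the Brownian case. We identify $E_j$ with $\mathbb R^{n_j}$ through the usual B-spline basis, and write $|x|$ for the Euclidean norm. At most $R+1$ B-splines are active on a cell, and the supremum of $|x(t)|$ on the cell is comparable to the largest modulus of their coefficients. Hence $\|x\|^2\asymp2^{-j}|x|^2$ on $E_j$.

For the spaces without boundary condition and $0<u<R$, DeVore and Popov \cite{DP} proved that
$$\|f\|_{H^u}^2\asymp\|f\|^2+\sum_{j\ge0}4^{ju}\dist(f,E_j)^2 .$$
Taking $u=s$ and $u=2s$, and using Hardy's inequality, we get for $x_j\in E_j$ and $g\in L^2$
\begin{equation}\label{spl}
\Big\|\sum_jx_j\Big\|_\cH^2\le C\sum_j4^{js}\|x_j\|^2,\qquad \dist_\cH(Kg,E_j)\le C2^{-js}\|g\| .
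\end{equation}
In the Brownian case one subtracts from the approximating spline its value at $0$. Put $\sigma_j=2^{-j\beta}$.

\begin{lem}\label{series}
The process $X$ has the law of $\sum_{j\ge0}G_j$, where the $G_j\in E_j$ are independent centred Gaussian vectors with covariance matrices between $c\sigma_j^2I$ and $C\sigma_j^2I$.
\end{lem}

\begin{proof}
Let $\Pi_j$ be the orthogonal projection of $L^2$ onto $E_j$, and let $K_0=\sum_j4^{-js}\Pi_j$. By (\ref{spl}), $\|K_0g\|_\cH^2\le C\langle K_0g,g\rangle$. Also
$$\langle K_0g,g\rangle=\langle K_0g,Kg\rangle_\cH\le\|K_0g\|_\cH\langle Kg,g\rangle^{1/2}.$$
So $\eps K_0\le K/2$ for some $\eps>0$. Then $K'=K-\eps K_0$ is the covariance of a centred Gaussian vector $X'$, whose Cameron--Martin space is $\cH$ with an equivalent norm $\|\cdot\|_*$. The two inequalities in (\ref{spl}) give $\dist_\cH(K'g,E_j)\le C2^{-js}\|g\|$. In particular $\bigcup_jE_j$ is dense in $\cH$.

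Let $W_0=E_0$, and let $W_j$ be the orthogonal complement of $E_{j-1}$ in $E_j$ for $\langle\cdot,\cdot\rangle_*$. For $f\in W_j$, the Aubin--Nitsche duality argument gives
$$\|f\|^2=\langle f,K'f\rangle_*\le C2^{-js}\|f\|_*\|f\| .$$
Thus $X'$ is a sum of independent Gaussian vectors $X_j'\in W_j$ with covariance operators at most $C4^{-js}\Pi_j$. We obtain $G_j$ by adding to $X_j'$ an independent centred Gaussian vector with covariance operator $\eps4^{-js}\Pi_j$. The bounds follow from $2^j4^{-js}=\sigma_j^2$, and they show that the series converges uniformly almost surely.
\end{proof}

For $a\in E_j$, let $\mu_{j,a}$ be the law of $a+\sum_{i>j}G_i$ on $C([0,1])$. For each $i>j$ it is a mixture of the $\mu_{i,b}$. Let $\cC$ be the cone of finite measures of the form $\sum_j\int\mu_{j,a}\,m_j(da)$ with $m_j\ge0$.

For finite positive measures, we write $\nu\sim\mu$ if they have the same $k$-point distributions. We write $\nu\preceq\mu$ if $\nu+\rho\sim\mu$ for some $\rho\in\cC$. This relation is transitive and countably additive. If $\nu_{i+1}\preceq\nu_i$ for all $i$ and $\nu_i\to\nu$ weakly, then $\nu\preceq\nu_1$, because the successive remainders have summable masses.

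We now round $G_j$ to the lattice $\mathbb L_j=(\sigma_j/j)\mathbb Z^{n_j}$ and absorb the error in $G_{j+1}$. This use of Poisson summation comes from the theory of discrete Gaussian distributions \cite{Pe}.

\begin{lem}\label{lattice}
There are $C_0$ and $j_0\ge3$ with the following property. For $j>j_0$ and $a\in E_{j-1}$ there is a probability $Q_j(a,\cdot)$, measurable in $a$, on the finite set
$$\{b\in\mathbb L_j:\ \|b-a\|\le C_0\sigma_j,\ \|b-a\|_\infty\le j\sigma_j\},$$
such that $\mu_{j-1,a}-(1-2^{2-j})\sum_bQ_j(a,b)\mu_{j,b}$ belongs to $\cC$.
\end{lem}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $G_j$, and let $g_\Xi$ be the density of $N(0,\Xi)$ on $E_j$. For a small $c$ and $\Theta=c\sigma_j^2I$, the vector $G_{j+1}$ is in law the sum of two independent centred Gaussian vectors: $\Gamma\in E_j$, with covariance matrix $\Theta$, and $G'\in E_{j+1}$. Let $\mu_x'\in\cC$ be the law of $x+G'+\sum_{i>j+1}G_i$. Then
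\begin{equation}\label{mix}
\mu_{j,b}=\int g_\Theta(x-b)\mu_x'\,dx,\qquad \mu_{j-1,a}=\int g_{\Sigma+\Theta}(x-a)\mu_x'\,dx .
\end{equation}
Put $v=(\sigma_j/j)^{n_j}$. If $\Xi\ge c\sigma_j^2I$ and $j$ is large, Poisson summation gives, for all $y$,
$$\Big|v\sum_{b\in\mathbb L_j}g_\Xi(b-y)-1\Big|\le\Big(\sum_{n\in\mathbb Z}e^{-2\pi^2cj^2n^2}\Big)^{n_j}-1\le2^{-j}.$$
So the measure $q(b)=(1+2^{-j})^{-1}v\,g_\Sigma(b-a)$ on $\mathbb L_j$ has mass at least $1-2^{1-j}$. Next,
$$g_\Sigma(b-a)g_\Theta(x-b)=g_{\Sigma+\Theta}(x-a)g_\Xi(b-y),$$
where $\Xi=(\Sigma^{-1}+\Theta^{-1})^{-1}$ and $y$ does not depend on $b$. Therefore
\begin{equation}\label{dom}
\sum_bq(b)g_\Theta(x-b)\le g_{\Sigma+\Theta}(x-a).
\end{equation}
By (\ref{mix}), $\mu_{j-1,a}-\sum_bq(b)\mu_{j,b}\in\cC$.

Let $\mathcal B=\{x\in E_j:\|x\|\le C_0\sigma_j,\ \|x\|_\infty\le j\sigma_j\}$. For $C_0$ and $j$ large, the Gaussian tail bounds show that each of $\Gamma$ and $G_j+\Gamma$ lies in $\mathcal B/2$ with probability at least $1-2^{-j}$. If $b-a\notin\mathcal B$ and $\Gamma\in\mathcal B/2$, then $b-a+\Gamma\notin\mathcal B/2$. So (\ref{dom}) gives $q\{b:b-a\notin\mathcal B\}\le2^{1-j}$. We take for $Q_j(a,\cdot)$ the normalized restriction of $q$ to $a+\mathcal B$.
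\end{proof}

Given $j\ge j_0$ and $a\in E_j$, let $(S_i)_{i\ge j}$ be the Markov chain with kernels $Q_i$ and $S_j=a$. It converges uniformly to a function $S_\infty$. Iterating the lemma shows that $\mu_{j,a}-\frac12\E\mu_{i,S_i}\in\cC$ for all $i\ge j$. Letting $i\to\infty$, we obtain
\begin{equation}\label{limit}
\Prob(S_\infty\in\cdot\,)\le2\mu_{j,a}.
\end{equation}

\section{Random trees of functions}

A finite measure $\nu$ with compact support $F\subset C([0,1])$ is {\em $d$-regular} if $\nu(B(x,h))\asymp h^d$ for $x\in F$ and $0<h\le1$. Fix $d>k\Delta$ and an integer $r\ge0$. We call a $d$-regular measure a {\em piece} if its support $F$ is totally disconnected and
\begin{equation}\label{trans}
\dist(x-y,E_r)\ge c\|x-y\|,\qquad x,y\in F .
\end{equation}
All constants may depend on the piece.

\begin{prop}\label{pieces}
For every $\rho\in\cC$ there is a countable sum of pieces $\nu$ with $\nu\sim\rho$.
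\end{prop}

The proof samples the chain $(S_i)$ along a tree. The next lemma turns the sampling error into an exact identity, at the price of a small loss of mass. It is close in spirit to the link between random cubature and halfspace depth in \cite{HLO}.

\begin{lem}\label{thin}
Let $V$ be a linear space of functions on a finite set $A$, containing the constants. Let $\pi$ be a positive measure on $A$, let $(b_v)$ be a finite family in $A$, and let $N>0$ and $\eps\in[0,1]$. Assume that
$$N^{-1}\#\{v:P(b_v)>0\}\le\pi(P>0)+\eps^2\qquad\text{for all }P\in V .$$
Then, after discarding at most $\eps N$ indices, there is a positive measure $\pi'$ on $A$ such that $\pi$ and $(1-\eps)N^{-1}\sum_v\delta_{b_v}+\pi'$ agree on $V$.
\end{lem}

\begin{proof}
Consider the linear forms $N^{-1}\sum_vw_v\delta_{b_v}+\pi'$ on $V$, where $\pi'\ge0$, $0\le w_v\le1$ and $\sum_v(1-w_v)\le\eps^2N$. They form a closed convex set, being the sum of a compact convex set and a finitely generated cone.

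Suppose that $\pi$ is not in this set. By separation, there is $P\in V$ with $P\ge0$ on $A$ and $\int P\,d\pi<N^{-1}\sum_vw_vP(b_v)$ for all admissible $w$. Start from $w\equiv1$ and remove a total weight $\eps^2N$, beginning with the largest values of $P(b_v)$; remove all the weight if there is less than this. Then, for all $t\ge0$,
$$N^{-1}\sum_vw_v\mathbf 1_{P(b_v)>t}=\big(N^{-1}\#\{v:P(b_v)>t\}-\eps^2\big)_+\le\pi(P>t).$$
Integrating in $t$ gives a contradiction.

So $\pi$ has a representation of the above form. Discard the indices with $w_v<1-\eps$, of which there are at most $\eps N$, and add all the unused weight to $\pi'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pieces}]
Fix $j\ge j_0$ and $a\in E_j$. We shall find a countable sum of pieces $\nu\preceq\mu_{j,a}$ of mass at least $1/16$. This suffices. Indeed, by Lemma \ref{lattice}, any $\rho\in\cC$ dominates for $\preceq$ a countable combination of such $\mu_{j,a}$ having half its mass. So we can replace a fraction at least $1/32$ of $\rho$ by pieces, leaving a remainder in $\cC$. We repeat this indefinitely, and the mass of the remainder tends to $0$.

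\smallskip
{\em Step 1: counting the constraints.} For $i>j$, let $A_i\subset\mathbb L_i$ be the finite set of possible values of $S_i$. Let $V_i$ be spanned by the functions of $b\in A_i$ that depend only on the restriction of $b$ to at most $k$ cells of level $i$. Each $k$-point distribution of $\mu_{i,b}$ depends on $b$ only through such a restriction. So two measures on $A_i$ that agree on $V_i$ give mixtures of the $\mu_{i,b}$ with the same $k$-point distributions.

Every $b\in A_i$ can be written $a+\sum_{j<l\le i}x_l$, with $x_l\in E_l$ and $\|x_l\|_\infty\le l\sigma_l$. By Markov's inequality for polynomials, inside each cell of level $i$ and for $0\le n\le R$,
$$2^{-in}|b^{(n)}(t)|\le C2^{-in}\Big(1+\sum_{l\le i}l\,2^{l(n-\beta)}\Big)\le Ci^2\sigma_i2^{i(\beta-n)_+}.$$
If two elements of $\mathbb L_i$ differ on a cell with midpoint $t$, their vectors $(2^{-in}b^{(n)}(t))_{n\le R}$ are at distance at least $c\sigma_i/i$. So the elements of $A_i$ have at most $Ci^C2^{i\sum_n(\beta-n)_+}$ distinct restrictions to a given cell. There are $2^i$ cells, and thus
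\begin{equation}\label{dim}
\dim V_i\le Ci^C\sigma_i^{-k\Delta}.
\end{equation}

\smallskip
{\em Step 2: the tree.} Let $N_i=2^{\lfloor i\beta d\rfloor}\asymp\sigma_i^{-d}$, and let $J>j$ be large. At level $J$ we place $N_J$ nodes $v$, carrying independent copies $b_v$ of $S_J$. For $i>J$, each node $u$ of level $i-1$ has $N_i/N_{i-1}$ children $v$. Given the previous levels, the values at level $i$ are independent, and $b_v$ has law $Q_i(b_u,\cdot)$.

We define by induction a set $T_i$ of {\em living} nodes of level $i$. The candidates are all the nodes if $i=J$, and the children of $T_{i-1}$ if $i>J$. Let $\pi_J$ be the law of $S_J$, and let $\pi_i=N_{i-1}^{-1}\sum_{u\in T_{i-1}}Q_i(b_u,\cdot)$ for $i>J$. Define $\eps_i\in[0,1]$ by
$$\eps_i^2=\sup_{P\in V_i}\Big(N_i^{-1}\#\{\text{candidates }v:P(b_v)>0\}-\pi_i(P>0)\Big).$$
Lemma \ref{thin} discards at most $\eps_iN_i$ candidates, and the others form $T_i$. Put
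$$\nu_i=\frac{\kappa_i}{N_i}\sum_{v\in T_i}\mu_{i,b_v},\qquad \kappa_J=\frac{1-\eps_J}2,\qquad \kappa_i=(1-2^{2-i})(1-\eps_i)\kappa_{i-1}.$$
Lemmas \ref{lattice} and \ref{thin} give $\nu_J\preceq\mu_{j,a}$ and $\nu_i\preceq\nu_{i-1}$.

We use the Vapnik--Chervonenkis bound \cite[Ch.~3--4]{DL}: for at most $N$ independent variables $b_v$, with $N\ge2$, and a linear space of functions $V$,
$$\E\sup_{P\in V}\Big|\sum_v\big(\mathbf 1_{P(b_v)>0}-\Prob(P(b_v)>0)\big)\Big|\le C\sqrt{(\dim V)\,N\log N}.$$
Its proof, by symmetrization and Sauer's lemma, does not require the $b_v$ to have the same law. We apply it conditionally on the previous levels. By (\ref{dim}) and $d>k\Delta$, there are $z>1$ and $C$, independent of $J$, such that $\E\eps_i\le Cz^{-2i}$. We choose $J$ so that, with positive probability,
\begin{equation}\label{loss}
\sum_{i\ge J}z^i\eps_i\le1/2 .
\end{equation}

\smallskip
{\em Step 3: distances between branches.} Let $\Omega$ be the set of all infinite branches $\omega=(\omega_i)_{i\ge J}$, living or not, and let $\lambda$ be the uniform probability on $\Omega$. Put $\Psi(\omega)=\lim_ib_{\omega_i}$. The map $\Psi$ is continuous from $\Omega$ to $C([0,1])$, and $\|\Psi(\omega)-b_{\omega_i}\|\le C_1\sigma_i$.

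For $i\ge r$, the orthogonal complement of $E_r$ in $E_{i+1}$ has dimension at least $2^i$. The projection of $G_{i+1}$ onto it has covariance operator at least $c2^{-i}\sigma_i^2$ times the identity. Multiplying the maximum of its density by the volume of a ball, we find $c_1>0$ such that
$$\mu_{i,b}\{x:\dist(x-y,E_r)\le2c_1\sigma_i\}\le2^{-2^i}\qquad\text{for all }b\text{ and }y .$$
Fix $l\ge1$ with $4C_1\sigma_l\le c_1$, and choose in advance one branch through each node of level $i+l$. Suppose that the last common node $u$ of two of these branches has level $i$. Given $b_u$, their images under $\Psi$ are independent, with laws at most $2\mu_{i,b_u}$ by (\ref{limit}). So their difference is within $2c_1\sigma_i$ of $E_r$ with probability at most $2\cdot2^{-2^i}$.

There are at most $N_{i+l}^2$ such pairs, and every value of $\Psi$ is within $2C_1\sigma_{i+l}$ of its value on the corresponding chosen branch. By the Borel--Cantelli lemma, there is almost surely an $i_0\ge J$ such that
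\begin{equation}\label{geom}
c_1\sigma_i\le\dist(\Psi(\omega)-\Psi(\omega'),E_r)\le\|\Psi(\omega)-\Psi(\omega')\|\le2C_1\sigma_i
\end{equation}
whenever the last common node of $\omega$ and $\omega'$ has level $i\ge i_0$.

We fix a realization satisfying (\ref{loss}) and (\ref{geom}). Let $\Omega'$ be the set of branches all of whose nodes are living. Then $\lambda(\Omega')\ge1/2$ and $\kappa=\lim\kappa_i\ge1/8$. The $\nu_i$ converge weakly to $\nu=\kappa\Psi_*(\lambda|_{\Omega'})$. So $\nu\preceq\mu_{j,a}$, and $\nu$ has mass at least $1/16$.

\smallskip
{\em Step 4: cutting $\nu$ into pieces.} For a node $v$, write $|v|$ for its level and $[v]$ for the set of branches through it. Put
$$w(v)=\sum_uz^{|u|-|v|}\lambda([u]),$$
where $u$ runs over the discarded candidates that equal $v$ or descend from it. Call $v$ {\em bad} if $w(v)\ge\lambda([v])$. Discarded candidates are bad. By (\ref{loss}) we have $\sum_vw(v)<\infty$, so $\lambda$-almost every branch has finitely many bad nodes.

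Let $v$ be a node that is not bad. Let $\Omega_v$ be the compact set of branches through $v$ with no bad node after $v$. The first bad nodes $u$ on the other branches through $v$ satisfy
$$\sum_u\lambda([u])\le\sum_uw(u)\le w(v)/z\le\lambda([v])/z .$$
Thus $(1-1/z)/N_{|v|}\le\lambda(\Omega_v)\le1/N_{|v|}$. If $u$ follows $v$ on a branch of $\Omega_v$, then $\Omega_v\cap[u]=\Omega_u$, to which the same estimate applies. Together with (\ref{geom}), this shows that $\Psi_*(\lambda|_{\Omega_v})$ is a piece when $|v|\ge i_0$.

The sets $\Omega_v$ with $v$ living, not bad, and of level at least $i_0$ are contained in $\Omega'$ and cover it up to a null set. Any two are nested or disjoint. Keeping the maximal ones writes $\nu$ as a countable sum of pieces.
\end{proof}

\section{Separation of the pieces}

Proposition \ref{pieces} already gives a $k$-copy of finite dimension. However, light pieces may accumulate on heavy ones, and this would destroy the local uniformity required in (H). We move the pieces into disjoint open sets, using a variant of the classical parity example of $k$-wise independence. Put $p=2k+1$.

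\begin{lem}\label{parity}
Let $M\ge1$ be an integer. Let $e_1,\dots,e_p$ be independent integer-valued variables such that $|M\,\Prob(e_l\equiv w\bmod M)-1|\le2^{-p}$ for all $l$ and $w$. For each integer $w_0$ there is a random vector $e'$ with the same $k$-dimensional marginals as $e$ and with $\sum_le_l'\equiv w_0\bmod M$. Its law is absolutely continuous with respect to that of $e$.
\end{lem}

\begin{proof}
Put $g_l(w)=M\,\Prob(e_l\equiv w)-1$, so that $\sum_wg_l(w)=0$. The function
$$\phi(w_1,\dots,w_p)=\sum_{|A|\le k}\ \prod_{l\in A}g_l(w_l),$$
where $A\subset\{1,\dots,p\}$, is positive. Take it as a density with respect to the uniform law on $\{w\in(\mathbb Z/M\mathbb Z)^p:\sum_{l=1}^pw_l=w_0\}$. Under this uniform law, any $2k$ coordinates are independent and uniform. So, for $|B|\le k$, the terms with $A\not\subset B$ do not contribute to the marginal of $(w_l)_{l\in B}$. This marginal therefore has density $\prod_{l\in B}(1+g_l(w_l))$, and $B=\emptyset$ shows that the total mass is $1$. Given $w$, draw the $e_l'$ independently, each with the law of $e_l$ conditioned on $e_l\equiv w_l$.
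\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose an integer $L$ with $d=D-p/L>k\Delta$ and $9p/(10^L-1)\le1/2$.

\smallskip
{\em Step 1: setting aside $p$ variables.} For a function $g$ on $\mathbb R$, write $\bar g(u)=\sum_{n\in\mathbb Z}g(u+n)$. Put $\eps=2^{-p-3}$. Let $g$ be a centred Gaussian density with variance so large that $|\bar g-1|\le\eps$.

Choose $r$ so that $E_r$ contains $p$ translates of one B-spline with disjoint supports. Multiply them by a small constant to obtain $f_1,\dots,f_p$. By Lemma \ref{series}, if the constant is small enough, $X$ has the law of
$$X^0+\sum_lU_lf_l .$$
Here $X^0,U_1,\dots,U_p$ are independent, each $U_l$ has density $g$, and the law of $X^0$ is a mixture of the $\mu_{r,a}$. The linear form $\Lambda(y)=\int_0^1y\big/\int_0^1f_1$ is continuous on $L^2$, and $\Lambda(f_l)=1$ for all $l$.

Take compactly supported step functions $0=g_0\le g_1\le\dots\le g$, with dyadic breakpoints, such that $\bar g-\bar g_n\le\eps2^{-n}$ for $n\ge1$. The functions
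$$\gamma_n=(1-2^{-n})g_n-(1-2^{1-n})g_{n-1},\qquad n\ge1,$$
are nonnegative, sum to $g$, and satisfy $|2^n\bar\gamma_n-1|\le3\eps$. After normalization they become step densities $\gamma$ with $|\bar\gamma-1|\le2^{-p}$. So the law of $(U_1,\dots,U_p)$ is a countable mixture of products of such densities. We index its components by $m$, and choose pairwise disjoint nonempty open arcs $I_m$ in $\mathbb R/\mathbb Z$.

\smallskip
{\em Step 2: keeping a sparse set of digits.} Fix $m$. Let $M_0$ be a power of $2$ such that $M_0|I_m|\ge3$ and all the breakpoints of component $m$ are multiples of $1/M_0$. In this component $U_l=(e_{0,l}+U_l')/M_0$, where $U_l'$ is uniform on $[0,1]$ and independent of $e_{0,l}$. The integers $e_{0,l}$ take finitely many values and satisfy the assumption of Lemma \ref{parity} modulo $M_0$.

For $i\ge1$, let $e_{i,l}$ be the decimal digit of rank $iL$ of $U_l'$, and put $M_i=10$. For $i\ge0$, put $\tau_i=10^{-iL}/M_0$. We add to $X^0$ the contribution of all the other digits, which lies in $E_r$. Component $m$ of the law of $X$ is then the law of
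\begin{equation}\label{y}
y=x+\sum_{i\ge0}\tau_i\sum_le_{i,l}f_l ,
\end{equation}
where $x$ is independent of the $e_{i,l}$ and its law belongs to $\cC$. By Proposition \ref{pieces}, we may replace the law of $x$ by a sum of pieces $\sum_{n\ge1}\nu_{m,n}$. This does not change the $k$-point distributions of $y$.

\smallskip
{\em Step 3: labelling the pieces.} Let $\Lambda_i(y)$ be the class of $\Lambda(y)/\tau_i$ in $\mathbb R/M_i\mathbb Z$. Put
$$O_{m,n}=\{\Lambda_0\in M_0I_m,\quad \Lambda_i\in(5,10)\text{ for }1\le i<n,\quad \Lambda_n\in(0,5)\}.$$
These sets are open in $L^2$. The first condition says that $\Lambda(y)\in I_m$ modulo $1$, so they are pairwise disjoint as both $m$ and $n$ vary. By the choice of $L$, the function (\ref{y}) satisfies
$$\Lambda_i(y)\equiv\Lambda(x)/\tau_i+\sum_le_{i,l}+\zeta_i\pmod{M_i},\qquad 0\le\zeta_i\le1/2 .$$
Partition the support $F$ of $\nu_{m,n}$ into finitely many compact parts, on each of which $\Lambda(x)/\tau_i$ varies by at most $1/2$ for all $i\le n$. This is possible because $F$ is totally disconnected. The restrictions of $\nu_{m,n}$ to these parts are again pieces.

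On each part, apply Lemma \ref{parity} independently to the vectors $(e_{i,l})_{l\le p}$, for $0\le i\le n$. The arcs defining $O_{m,n}$ have length at least $3$, so we can choose the residues in such a way that $y\in O_{m,n}$ for all possible values of $x$ and of the digits. Any $k$ times meet the supports of at most $k$ of the $f_l$. For these indices $l$, the joint law of the $e_{i,l}$ given $x$ has not changed. So the $k$-point distributions are preserved.

\smallskip
{\em Step 4: conclusion.} The law of $\sum_{i>n}\tau_i\sum_le_{i,l}f_l$ is a product of $p$ self-similar Cantor measures in $E_r$, and it is $(p/L)$-regular. By (\ref{trans}), addition is bi-Lipschitz on $F\times E_r$. So the convolution of this law with a piece is $D$-regular. The measure obtained from $\nu_{m,n}$ in Step 3 is a finite positive combination of translates of such convolutions. It is therefore $D$-regular, and its support is a compact set $\cX_{m,n}\subset O_{m,n}$.

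We sum these measures over $m$ and $n$, with the weights of the mixture. This gives the law of a $k$-copy $Y$, carried by $\cX=\bigcup_{m,n}\cX_{m,n}$. Each $\cX_{m,n}$ is at positive distance from the union of the others. Hence it is open in $\cX$, and $\varphi_x(h)\asymp h^D$ uniformly for $x\in\cX_{m,n}$ and small $h$. After changing the constants, this holds for all $h\le1$.
\end{proof}

\begin{rem}
The set $\cX$ has Hausdorff dimension $D$ for the uniform norm as well, and so for every intermediate Lebesgue norm. Indeed, in (\ref{geom}) we also have $\|\Psi(\omega)-\Psi(\omega')\|_\infty\le Ci\sigma_i$.
\end{rem}

\begin{rem}
Given a Borel set $A$ with $\Prob(X\in A)=1$, one can also require $\Prob(Y\in A)=1$. The $\mu_{j,a}$, $a\in E_j$, are mutually equivalent by the Cameron--Martin theorem, and so they are equivalent to the law of $X$. By (\ref{limit}) and Fubini's theorem, the trees can thus be chosen so that the pieces give no mass to a prescribed null set. Apply this to the set of $x$ for which (\ref{y}) falls outside $A$ with positive probability, which is null because $E_r\subset\cH$. The labelling changes the law of the digits in an absolutely continuous way. In the Brownian case, the paths of $Y$ may therefore be given the Brownian quadratic variation, modulus of continuity and law of the iterated logarithm.
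\end{rem}

\begin{thebibliography}{9}
\bibitem{ABI} N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, {\em J. Algorithms} 7 (1986), 567--583.
\bibitem{AF} J.-M. Azaïs, J.-C. Fort, Remark on the finite-dimensional character of certain results of functional statistics, {\em C. R. Math.} 351 (2013), 139--141.
\bibitem{BLPS} M. Beiglböck, G. Lowther, G. Pammer, W. Schachermayer, Faking Brownian motion with continuous Markov martingales, arXiv:2109.12927.
\bibitem{DP} R. A. DeVore, V. A. Popov, Interpolation of Besov spaces, {\em Trans. Amer. Math. Soc.} 305 (1988), 397--414.
\bibitem{DL} L. Devroye, G. Lugosi, {\em Combinatorial Methods in Density Estimation}, Springer, 2001.
\bibitem{FV} F. Ferraty, P. Vieu, {\em Nonparametric Functional Data Analysis}, Springer, 2006.
\bibitem{FWY} H. Föllmer, C.-T. Wu, M. Yor, On weak Brownian motions of arbitrary order, {\em Ann. Inst. H. Poincaré Probab. Statist.} 36 (2000), 447--487.
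\bibitem{HLO} S. Hayakawa, T. Lyons, H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, arXiv:2101.04250.
\bibitem{Pe} C. Peikert, An efficient and parallel Gaussian sampler for lattices, in {\em Advances in Cryptology, CRYPTO 2010}, Lecture Notes in Comput. Sci. 6223, Springer, 80--97.
\end{thebibliography}

\end{document}
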